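# The Fiedler Value of a Banded Circular Robinson Matrix Is at Most Double

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods recover a circular ordering from two Laplacian eigenvectors. The number two comes from circulant matrices and from continuous limits, where the smallest non-zero eigenvalue (the Fiedler value) is double. We ask whether the circular Robinson property alone prevents a larger multiplicity. We prove that it does whenever the similarities reach less than a quarter of the way around the circle, with no assumption of symmetry, smoothness or regular sampling. Two consequences follow. Any embedding of the items can be replaced by a planar one that is at least as good for all such banded matrices simultaneously. Also, exact spectral recovery extends from circulant matrices to banded matrices that are only invariant under a quarter turn. Explicit examples show that the Fiedler value can be triple for dense matrices, or after normalizing the Laplacian.

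## 1 Introduction

In circular seriation, $n$ items lie in an unknown order around a circle, and the order must be inferred from similarities that decrease with distance. Typical items are reads from a bacterial genome, cells at different stages of their cycle, or tomographic projections taken at unknown angles. The structural assumption is the following, in the form used by Armstrong et al. (2021). Indices are taken modulo $n$.

**Definition 1.1.** A symmetric non-negative matrix $A$ is a *circular R-matrix* (circular Robinson matrix) if each sequence $A_{i,i+1},\dots,A_{i,i+n-1}$ is first non-increasing and then non-decreasing. It has *bandwidth at most $w$* if $A_{ij}=0$ whenever the circular distance between $i$ and $j$ exceeds $w$.

Let $L_A=\operatorname{diag}(A\mathbf 1)-A$ be the Laplacian, with eigenvalues $0=\lambda_0\le\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenvectors $f_0,f_1,f_2,\dots$. The eigenvalue $\lambda_1$ is the *Fiedler value*. The two-dimensional Laplacian embedding (2-LE) sends item $i$ to $(f_1(i),f_2(i))$, and circular spectral ordering sorts these points by angle.

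Recanati, Kerdreux and d'Aspremont (2018) justify this method for circulant R-matrices. They show that the first Fourier frequency, which carries a cosine and a sine, attains the Fiedler value. Without circulant symmetry there are no frequencies, and it is no longer clear that two is the right number of eigenvectors. This leads to our question.

> Can the Fiedler value of a circular R-matrix have multiplicity three or more?

When it does, the 2-LE is an arbitrary projection of a higher-dimensional picture. The constant matrix is a trivial instance. We will see that an $8\times 8$ matrix with strictly unimodal rows is another. Our main result is that this never happens for local similarities. In particular, **if $A$ is a connected circular R-matrix of bandwidth $w<n/4$, then $\lambda_1<\lambda_3$.**

Section 2 reviews the known bounds. Section 3 states the main theorem and its consequence for embeddings. Section 4 applies it to the recovery of orderings, and Section 5 gives examples that mark its limits. The proofs are in the Appendix.

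## 2 Related Work

### 2.1 Spectral ordering on the line and on the circle

A linear R-matrix is a symmetric matrix whose entries are non-increasing away from the diagonal. Atkins et al. (1998) prove that it has a monotone Fiedler vector. They also prove that its Fiedler value is simple if it is non-negative and connected, with $A_{1n}=0$. They apply Perron–Frobenius theory to the Laplacian acting on successive differences, a device that we borrow in one step of our proof. It cannot handle the whole circle, where the differences sum to zero and the Fiedler value may well be double.

Sorting the angles of the 2-LE was proposed by Coifman et al. (2008), on the basis of a continuous limit. Recanati et al. (2018) prove exactness for circulant R-matrices and study small perturbations of them. Wu et al. (2026) bound the distance between the relevant eigenspace and the sine–cosine space, for Gaussian kernels on uniformly sampled curves. These results locate the eigenspace by comparison with a rotation-invariant model. Combinatorial algorithms (Armstrong et al., 2021; Carmona et al., 2023) need no such model, but do not describe the spectrum.

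### 2.2 Multiplicity of the Fiedler value

Concas et al. (2022) study the effect of a double Fiedler value on seriation for several families of graphs. On a weighted cycle ($w=1$), every eigenvalue is at most double, because eigenvectors obey a three-term recurrence. See Ferguson (1980), and Lin and Shirazi (2024) for the Fiedler vectors of cycles. For bandwidth $w$, the recurrence only gives the bound $2w$, provided that the outermost entries are non-zero.

The invariant of Colin de Verdière (1990) bounds the multiplicity through the support graph, under a transversality condition. It is at most two exactly for outerplanar graphs, whose spectral embeddings are studied by Lovász and Schrijver (2016). A full band contains a clique on $w+1$ vertices, so its invariant is at least $w$. To our knowledge, no bound independent of $w$ was known for circular R-matrices.

### 2.3 Dimension of optimal embeddings

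Semidefinite duality places the solutions of several embedding problems in the Fiedler eigenspace of a reweighted graph (Sun et al., 2006; Göring et al., 2008). We use this principle in §3.3. The general rank bound of Barvinok (1995) would give dimension $O(\sqrt{nw})$ there, where we obtain dimension two.

## 3 Spectral properties of narrow circular Robinson matrices

### 3.1 Narrow matrices

Bandwidth is a poor measure of locality when the items are unevenly spaced. We therefore unroll the circle and count hops.

**Definition 3.1.** A matrix $A$ is *narrow* if its off-diagonal entries are $A_{ij}=\sum_{l\in\mathbb Z}\tilde A_{i,j+ln}$, where $(\tilde A_{ij})_{i\ne j\in\mathbb Z}$ is symmetric and non-negative, $\tilde A_{i+n,j+n}=\tilde A_{ij}$, and:

- **(N1)** $\tilde A_{ik}\le\min(\tilde A_{ij},\tilde A_{jk})$ for $i<j<k$;
- **(N2)** $\tilde A_{i,i+1}>0$ for all $i$;
- **(N3)** the reach $r(i)=\max\{j:\tilde A_{ij}>0\}$ is finite, and its fourth iterate satisfies $r^4(i)<i+n$ for all $i$.

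By (N1) and (N2), $r$ is non-decreasing and $r(i)>i$. Condition (N3) says that going around the circle takes at least five hops. It is invariant under reflection, and it forces $n\ge5$.

A circular R-matrix of bandwidth $w<n/4$ with all $A_{i,i+1}>0$ is narrow: take $\tilde A_{ij}=A_{ij}$ for $|i-j|\le w$, and zero otherwise. If instead some $A_{i,i+1}$ vanishes, no edge crosses that gap. The matrix is then a linear R-matrix, and its Fiedler value is simple when it is connected (§2.1).

For another example, place points arbitrarily on a circle of length 1 and let $A_{ij}=\kappa(\operatorname{dist}(i,j))$. If $\kappa$ is non-increasing, positive on the gaps between consecutive points, and zero from $1/4$ on, then $A$ is narrow. This includes the overlap matrix of equal-length reads shorter than a quarter of a repeat-free circular genome, when consecutive reads overlap.

### 3.2 Multiplicity of the Fiedler value

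**Theorem 3.2.** *The Fiedler value of a narrow matrix has multiplicity at most two.*

The cycle attains this bound. The proof, in Appendix A, imitates the cutting of a vibrating ring at two nodes. Removing two items does not cut a band, because edges jump over them. Removing two whole arcs does cut it, but costs too many dimensions.

We therefore choose two arcs and require only that a vector *sum to zero* on each, which costs two dimensions. We show that eliminating the remaining variables of these arcs leaves a matrix of Perron–Frobenius type. Rotating the two arcs through a half turn then yields a position where that matrix is positive semidefinite.

### 3.3 Two dimensions suffice for all similarities at once

Laplacian embeddings minimize the energy $E_A(y)=\sum_{i<j}A_{ij}\|y_i-y_j\|^2$ under a normalization. We normalize here by the spread $\sum_{i<j}\|y_i-y_j\|^2$. When several similarity matrices are available, such as different kernels or thresholds, one could expect that a compromise between them requires many dimensions. It does not.

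**Theorem 3.3.** *Let $1\le w<n/4$. For any points $y_1,\dots,y_n$ in a Euclidean space, there are points $z_1,\dots,z_n\in\mathbb R^2$ with the same spread such that*
$$E_A(z)\le E_A(y)\quad\text{for every circular R-matrix $A$ of bandwidth at most $w$.}$$

The configuration $z$ does not depend on $A$. The proof is in Appendix B.

## 4 Recovering the Ordering of Block-Circulant Matrices

Theorem 3.2 prevents a double Fiedler value from meeting another eigenvalue. We can thus identify the lowest eigenspace by deforming the matrix to a cycle, with no formula for its spectrum. Deformation arguments of this kind are standard in the theory of the Colin de Verdière invariant.

**Theorem 4.1.** *Let $n=km$ with $k\ge3$, and let $A$ be narrow with $A_{i+m,j+m}=A_{ij}$. Write the 2-LE as $z=f_1+\mathrm i f_2$.*

*(a) We have $\lambda_1=\lambda_2<\lambda_3$. Up to complex conjugation, $z_{j+m}=e^{2\pi\mathrm i/k}z_j$ for all $j$.*

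*(b) Suppose also that $A$ is a circular R-matrix of bandwidth at most $w$, where $w<n/4$ and $w\le m\lfloor k/4\rfloor$. Then $z_j=\rho_je^{\mathrm i\theta_j}$ with $\rho_j>0$ and*
$$\theta_1\le\theta_2\le\dots\le\theta_n\le\theta_1+2\pi .$$
*If $A_{j,j+2}<A_{j+1,j+2}$ for all $j$, these inequalities are strict. Sorting the angles of the 2-LE of any permuted copy of $A$ then recovers the circular order, up to shift and reversal.*

The proof is in Appendix C. The case $k=n$ is the guarantee of Recanati et al. (2018), restricted to bandwidth below $n/4$. The case $k=4$ covers every such bandwidth and needs only invariance under a quarter turn. Such a matrix has $nw/4$ free off-diagonal entries, whereas a circulant one has $w$.

## 5 Examples

### 5.1 A dense matrix with a triple Fiedler value

Let $n=8$. For even $i$, set
$$(A_{i,i+1},\dots,A_{i,i+7})=(12,\ 11,\ 10,\ 9,\ 0,\ 11,\ q),$$
and for odd $i$ use the reversed sequence. For $q>11$ this is a circular R-matrix with strictly unimodal rows. The diagonal does not affect $L_A$, so we take it to be zero. All degrees then equal $53+q$.

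On vectors with $z_{j+2}=\zeta z_j$, where $\zeta^4=1$, the matrix $A$ acts as a Hermitian $2\times2$ block with eigenvalues
$$11(\zeta+\zeta^3)+9\zeta^2\pm|12+10\zeta+q\zeta^3| .$$
For $q=26$ these are $79,-17$ at $\zeta=1$, then $11,-29$ at $\zeta=\pm\mathrm i$, and $11,-37$ at $\zeta=-1$. The Laplacian spectrum is therefore
$$0,\quad 68,\ 68,\ 68,\quad 96,\quad 108,\ 108,\quad 116 .$$
Locality cannot be dropped from Theorem 3.2, even for strictly unimodal rows.

For $q=27$ the Fiedler value is simple, with eigenvector $(1,-1,-1,1,1,-1,-1,1)$. This vector oscillates twice around the circle although $A$ is invariant under a quarter turn. So Theorem 4.1(a) also needs locality.

### 5.2 The normalized Laplacian

Theorem 3.2 fails for $L^{\rm rw}=D^{-1}L_A$, where $D=\operatorname{diag}(A\mathbf 1)$. Let $n=7$, with non-zero off-diagonal entries
$$A_{12}=A_{45}=7,\quad A_{13}=A_{35}=6,\quad A_{14}=A_{25}=A_{67}=4,$$
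$$A_{23}=A_{34}=66,\quad A_{24}=65,\quad A_{56}=A_{71}=3/2 .$$
This matrix is narrow, with $(r(1),\dots,r(7))=(4,5,5,5,6,7,8)$.

Let $T_0$ have off-diagonal entries $-A_{ij}$ and diagonal $(5/4,-56,-72,-56,5/4,5,5)$. Its block on $\{6,7\}$ is positive definite. The Schur complement of that block is $-(bc^T+cb^T)$, with $b=(1,4,6,7,0)^T$ and $c=(0,7,6,4,1)^T$. Hence $T_0$ has one negative eigenvalue and nullity three.

All entries of $T_0\mathbf 1$ are negative. Choose the diagonal of $A$ so that $D\mathbf 1=-100\,T_0\mathbf 1$, which makes each diagonal entry the largest in its row. Then $L_A-D/100=T_0$. By Sylvester's law of inertia, the Fiedler value of $L^{\rm rw}$ is $1/100$, and it is triple.

### 5.3 The next eigenvalue

There is no similar bound for $\lambda_2$. In a 5-cycle, replace one vertex by a clique of $m\ge2$ copies. Give weight 1 to all edges meeting the clique, and weight $K$ to the other three edges. This matrix is narrow.

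Zero-sum vectors on the clique have eigenvalue $m+2$. The centered indicator of the clique gives $\lambda_1\le m/2+2$, and three eigenvalues tend to infinity with $K$. For large $K$, the eigenvalue $\lambda_2$ thus has multiplicity $m-1=n-5$.

## 6 Conclusion

For local similarities, the circular Robinson property limits the Fiedler eigenspace to two dimensions, as for a weighted cycle. This yields planar optimal embeddings, and exact recovery under much weaker symmetry than circulance.

We have not shown that the constant $1/4$ is optimal. The example of §5.1 does not satisfy the stronger circular Robinson condition used by Carmona et al. (2023). It remains open whether that condition, together with strictness, can replace locality.

---

# Appendix

**Notation.** For a narrow matrix $A$, put $\lambda=\lambda_1>0$ and $T=L_A-\lambda I$. We write $T(g,h)=g^TTh$, $T(h)=T(h,h)$ and $s(h)=\sum_ih_i$. The standard basis vectors are $e_x$, and $A_{\cdot y}$ is a column of $A$.

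The off-diagonal entries of $T$ are $-A_{ij}$. It has exactly one negative eigenvalue, with $T\mathbf 1=-\lambda\mathbf 1$, and
$$s(h)=0\ \Longrightarrow\ T(h)\ge0,\ \text{ with equality only if } Th=0. \tag{1}$$

For an arc $B$, read from left to right, $V_B$ is the space of vectors supported on $B$ with zero sum. The cone $\mathcal K_B\subset V_B$ consists of the vectors whose partial sums from the left are all non-positive. Summation by parts gives
$$\langle h,g\rangle\ge0\quad\text{if $h\in\mathcal K_B$ and $g$ is non-decreasing on $B$.}\tag{2}$$

A *Z-matrix* is a matrix with non-positive off-diagonal entries. We use two standard facts about them.

- A Z-matrix whose eigenvalues are real and positive has a non-negative inverse. Indeed, it equals $c(I-N)$ with $c>0$ and $N\ge0$ of spectral radius below one.
- A symmetric Z-matrix satisfies $|v|^TZ|v|\le v^TZv$. Its least eigenvalue therefore has a non-negative eigenvector.

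## A Proof of Theorem 3.2

### A.1 A positivity property of arcs

**Lemma A.1.** *Let $B$ be an arc, and suppose that some item $o\notin B$ has $A_{xo}=0$ for all $x\in B$. Then:*

1. *$T$ is positive definite on $V_B$;*
2. *if $h\in V_B$ and $Th$ is non-decreasing on $B$, then $h\in\mathcal K_B$.*

*In particular, if $g$ is non-decreasing on $B$, there is a unique $\eta\in V_B$ such that $T\eta-g$ is constant on $B$, and $\eta\in\mathcal K_B$.*

**Proof.** Number the items $o,o+1,\dots,o+n-1$. By (N1) and the assumption on $o$, we have $A_{xy}=\tilde A_{xy}$ whenever $x\in B$. So (N1) applies to all entries with an index in $B$.

Choose $f$ minimizing $T(f)$ among probability vectors supported on $B$, with minimal support $B_0$. Put $\gamma=-T(f)$, and $a_y=\sum_xf_xA_{xy}=-(Tf)_y$ for $y\notin B_0$. The optimality conditions are
$$(Tf)_x=-\gamma\quad(x\in B_0),\qquad a_y\le\gamma\quad(y\in B\setminus B_0).\tag{3}$$
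Every non-zero $h$ supported on $B_0$ with $s(h)=0$ has $T(h)>0$. Otherwise, by (1) and (3), $T(f+\tau h)$ would be constant in $\tau$, and some $\tau$ would give a minimizer with smaller support.

*Step 1: $B_0$ is an arc.* Suppose that $y\notin B_0$ has points of $B_0$ on both sides. Write $f=\mu f'+(1-\mu)f''$, where $f'$ and $f''$ are probability vectors to the left and to the right of $y$. Let $\alpha=\sum_{i,j}f'_iA_{ij}f''_j=-T(f',f'')$.

By (3), $T(f',f)=T(f'',f)=-\gamma$. These identities give
$$T(f')+\alpha=\frac{\alpha-\gamma}{\mu},\qquad T(f'')+\alpha=\frac{\alpha-\gamma}{1-\mu}.$$
The left-hand sides add up to $T(f'-f'')>0$, so $\alpha>\gamma$. But $A_{iy},A_{yj}\ge A_{ij}$ for $i<y<j$, so $a_y\ge\alpha$. This contradicts (3).

*Step 2: $B_0$ contains an end of $B$.* Summing the entries of $Tf$, and applying (1) to $f-\mathbf 1/n$, we get
$$\gamma|B_0|+\sum_{y\notin B_0}a_y=\lambda,\qquad \lambda\ge n\gamma .$$
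The average of $a_y$ outside $B_0$ is therefore at least $\gamma$. These numbers are not all equal, since $a_o=0$ and $a_y>0$ next to $B_0$. So their maximum exceeds $\gamma$.

By (N1), $a_y$ is non-increasing as $y$ moves away from $B_0$ on either side. The maximum is thus attained at one of the two items next to $B_0$. The lemma is invariant under reflection, so we may assume that the item $y_0$ just left of $B_0$ has $a_{y_0}>\gamma$. By (3), $y_0\notin B$. Hence $B=B_0\cup R$, where $R$ lies to the right of $B_0$ and may be empty.

*Step 3: the lemma holds for $B_0$.* Part 1 was shown above. For $h\in V_{B_0}$, write $h_x=f_xu_x$. By (3), for $x\in B_0$,
$$(Th)_x=(Su)_x,\qquad (Su)_x:=\sum_{y\in B_0\setminus\{x\}}A_{xy}f_y(u_x-u_y)-\gamma u_x .$$
The operator $S$ is self-adjoint for the inner product weighted by $f$. It preserves the constants, and it is positive definite on their orthogonal complement. So it acts on the differences $u_{j+1}-u_j$ by a matrix $M$ with positive eigenvalues.

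As in Atkins et al. (1998), the off-diagonal entries of $M$ are
$$M_{xj}=-\sum_{y>j}(A_{x+1,y}-A_{xy})f_y\quad(j>x),\qquad M_{xj}=-\sum_{y\le j}(A_{xy}-A_{x+1,y})f_y\quad(j<x).$$
They are non-positive by (N1), so $M^{-1}\ge0$. If $Th$ is non-decreasing on $B_0$, then so is $u$. Thus $h$ is first non-positive and then non-negative. Since its sum is zero, $h\in\mathcal K_{B_0}$.

*Step 4: adding $R$.* For $x\in R$, the column $A_{\cdot x}$ is non-decreasing on $B_0$. Step 3 provides $\eta_x\in\mathcal K_{B_0}$ such that $T\eta_x-A_{\cdot x}$ is constant on $B_0$. Define
$$\varphi_x=e_x-f+\eta_x\in\mathcal K_B .$$
The vector $T\varphi_x$ is constant on $B_0$, so $\varphi_x$ is $T$-orthogonal to $V_{B_0}$. Moreover, $V_B=V_{B_0}\oplus\operatorname{span}\{\varphi_x:x\in R\}$.

Let $\Gamma_{xx'}=T(\varphi_x,\varphi_{x'})$. For $x<x'$,
$$\Gamma_{xx'}=T(\varphi_x,e_{x'}-f)=(a_x-\gamma)+(a_{x'}-A_{xx'})-\langle\eta_x,A_{\cdot x'}\rangle .$$
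The three terms are non-positive by (3), (N1) and (2), respectively. So $\Gamma$ is a Z-matrix, and it is positive semidefinite by (1).

If $\Gamma$ were singular, it would have a non-zero null vector $\beta\ge0$, and (1) would give $\sum_x\beta_xT\varphi_x=0$. However, $A_{\cdot y_0}$ is non-increasing on $B_0$, and $A_{xy_0}\le a_x\le\gamma$ for $x\in R$. Hence
$$(T\varphi_x)_{y_0}=a_{y_0}-A_{xy_0}-\langle\eta_x,A_{\cdot y_0}\rangle\ge a_{y_0}-\gamma>0 .$$
So $\Gamma$ is positive definite. This proves part 1 and gives $\Gamma^{-1}\ge0$.

For part 2, write $h=\eta+\sum_x\beta_x\varphi_x$ with $\eta\in V_{B_0}$. On $B_0$, the vectors $T\eta$ and $Th$ differ by a constant, so $\eta\in\mathcal K_{B_0}$. By (2), $(\Gamma\beta)_x=\langle\varphi_x,Th\rangle\ge0$. Therefore $\beta\ge0$ and $h\in\mathcal K_B$. ∎

### A.2 Cutting the circle with two walls

A *frame* is an integer sequence $(x_i)_{i\in\mathbb Z}$ with $x_{i+4}=x_i+n$ and $r(x_i)\le x_{i+1}$. Frames exist by (N3): take $x_i=r^i(0)$ for $0\le i\le3$. A frame divides the circle into four non-empty arcs
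$$B=(x_0,x_1],\quad P=(x_1,x_2],\quad B'=(x_2,x_3],\quad P'=(x_3,x_4].$$
We call $B,B'$ the *walls* and $P,P'$ the *sectors*. No edge jumps over any of these arcs, so $A$ vanishes on $B\times B'$ and on $P\times P'$. In particular, Lemma A.1 applies to both walls.

Put $\sigma_y=1$ on $P$ and $\sigma_y=-1$ on $P'$. By (N1), for $y\in P\cup P'$,
$$\sigma_yA_{\cdot y}\ \text{ is non-decreasing on $B$ and non-increasing on $B'$.}\tag{4}$$
The *space* of the frame is $\{h:\sum_Bh=\sum_{B'}h=0\}$.

A *move* passes from one frame to another by adding 1 to one $x_i$ and to its translates $x_{i+4l}$.

**Lemma A.2.** *A sequence of moves leads from any frame $(x_i)$ to the frame $(x_{i+2})$.*

**Proof.** Put $x'_i=x_{i+2}$, so that $x\le x'$ coordinatewise. It suffices to show that every frame $y\le x'$ with $y\ne x'$ admits a move that keeps $y\le x'$.

Pick $i$ with $y_i<x'_i$. Increasing $y_i$ gives a frame unless $r(y_i+1)\ge y_{i+1}+1$. In that case
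$$y_{i+1}<r(y_i+1)\le r(x'_i)\le x'_{i+1},$$
so we may try the index $i+1$ instead. Four successive failures would give $r^4(y_i+1)\ge y_i+1+n$, contrary to (N3). ∎

A move transfers one item $p$ between a wall and a sector. We now interpolate between the spaces of its two frames.

By reflecting the circle or exchanging $(B,P)$ with $(B',P')$, we may assume the following. In one frame, $p$ is the first item of $P$. In the other, the wall is $B\cup\{p\}$ and the sector is $P\setminus\{p\}$. For $t\in[0,1]$, let
$$H_t=\Big\{h:\ \sum_Bh+t\,h_p=0,\ \ \sum_{B'}h=0\Big\}.$$
Then $H_0$ and $H_1$ are the spaces of the two frames.

Put $U=V_B\oplus V_{B'}$. Its two summands are $T$-orthogonal, so $T$ is positive definite on $U$. For a vector $h$, let $v(h)=(\sigma_yh_y)_{y\in P\cup P'}$.

**Lemma A.3.** *For each $t$, there are a linear bijection $h\mapsto(u,v(h))$ from $H_t$ to $U\times\mathbb R^{P\cup P'}$ and a symmetric Z-matrix $Z_t$ such that*
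$$T(h)=T(u)+v(h)^TZ_t\,v(h).$$
*For $t<1$, the entries of $Z_t$ between consecutive items of a sector are strictly negative.*

**Proof.** For a vector $g$, let $\Pi g$ be the unique element of $g+U$ that is $T$-orthogonal to $U$. For $y\in P\cup P'$, put $\psi_y=\Pi(\sigma_ye_y)$. By (4) and Lemma A.1,
$$\psi_y=\sigma_ye_y+\eta-\eta'\quad\text{with }\eta\in\mathcal K_B,\ \eta'\in\mathcal K_{B'} .$$
Since $A$ vanishes on $P\times P'$, (2) and (4) give, for $y'\ne y$,
$$T(\psi_y,\psi_{y'})=T(\psi_y,\sigma_{y'}e_{y'})=-A_{yy'}-\langle\eta,\sigma_{y'}A_{\cdot y'}\rangle+\langle\eta',\sigma_{y'}A_{\cdot y'}\rangle\le-A_{yy'}.\tag{5}$$

Next let $\varphi=\Pi(e_p-e_{p-1})$. The arc $B\cup\{p\}$ is a wall of the second frame, so it has no edge to $B'$. Hence $\varphi\in V_{B\cup\{p\}}$. The vector $T\varphi$ is constant on $B$, and
$$(T\varphi)_p-(T\varphi)_{p-1}=T(\varphi)\ge0 .$$
Lemma A.1 therefore gives $\varphi\in\mathcal K_{B\cup\{p\}}$. Applying (4) in the second frame, we obtain, for $y\ne p$,
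$$T(\varphi,\psi_y)=-\langle\varphi,\sigma_yA_{\cdot y}\rangle\le0.\tag{6}$$

Now replace $\psi_p$ by $\Pi(e_p-te_{p-1})=(1-t)\psi_p+t\varphi$. Each $h\in H_t$ can then be written uniquely as $u+\sum_yv_y\psi_y$ with $u\in U$, and necessarily $v=v(h)$. Take for $Z_t$ the Gram matrix of the $\psi_y$ with respect to $T$. The sign conditions follow from (5), (6) and (N2). ∎

### A.3 Rotating the walls

**Proposition A.4.** *For some move and some $t\in[0,1)$, the form $T$ is positive semidefinite on $H_t$; or else it is positive semidefinite on the space of some frame.*

**Proof.** Suppose not. Then $T$ takes a negative value on $H_t$ for every move and every $t\in[0,1]$. Call $h\in H_t$ *admissible* if $T(h)<0$ and $v(h)\ge0$. We first show that admissible vectors exist, and that $s(h)$ has the same sign for all of them.

The matrix $Z_t$ has a negative eigenvalue $-\mu$. It has only one, because $T$ has only one. Let $v^*\ge0$ be a unit eigenvector for it. The vector with coordinates $(0,v^*)$ is admissible.

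On $H_t$ we can write $T(h)=Q(h)-\mu\langle v(h),v^*\rangle^2$ with $Q$ positive semidefinite. Every admissible vector lies in the convex set
$$\{h\in H_t:\ \sqrt{Q(h)}<\sqrt\mu\,\langle v(h),v^*\rangle\}.$$
On this set $T(h)<0$, so $s(h)\ne0$ by (1). Thus $s$ has a constant sign there. We call this sign the *orientation*. The same argument defines the orientation of any frame, using its own space and its own sectors.

If $h\in H_t$ is admissible, then $h-(t'-t)h_pe_{p-1}\in H_{t'}$ is admissible for $t'$ near $t$, and its sum has the same sign. The orientation is therefore constant on $[0,1]$. At $t=0$ it is that of the first frame. At $t=1$, an admissible vector is also admissible for the second frame, which has the same space and one sign condition fewer. So moves preserve the orientation.

By Lemma A.2, the frames $(x_i)$ and $(x_{i+2})$ have the same orientation. But they have the same space and opposite signs $\sigma$. Hence $h$ is admissible for one exactly when $-h$ is admissible for the other, and their orientations are opposite. This is a contradiction. ∎

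### A.4 Bounding the multiplicity

**Proof of Theorem 3.2.** Proposition A.4 gives a space $H=H_t$, with $t<1$, on which $T\ge0$. Here we regard the space of a frame as the case $t=0$, in which $p$ plays no role and Lemma A.3 uses only (5). The matrix $Z=Z_t$ is then positive semidefinite.

Suppose that $\dim\ker T\ge3$. Since $H$ has codimension two, it meets $\ker T\oplus\mathbb R\mathbf 1$ in dimension at least two. For $g\in\ker T$, we have $T(g+c\mathbf 1)=-\lambda nc^2$. So this intersection lies in $\ker T$. We can therefore choose a non-zero $h\in H\cap\ker T$ that vanishes at one item of $P$.

As $T(h)=0$, Lemma A.3 gives $u=0$ and $Zv=0$, where $v=v(h)\ne0$. Since $Z$ is a positive semidefinite Z-matrix, the non-negative vectors $|v|$, $|v|+v$ and $|v|-v$ also lie in $\ker Z$.

A non-negative vector of $\ker Z$ that vanishes at $y$ also vanishes at every $y'$ with $Z_{yy'}<0$. It thus vanishes on the whole sector of $y$. Applied to $|v|$, this shows that $v=0$ on $P$. At any item of $P'$, one of $|v|\pm v$ vanishes, so $v$ does not change sign on $P'$.

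Finally, $h\in\ker T$ is orthogonal to $\mathbf 1$. By the definition of $H_t$,
$$0=s(h)=(1-t)h_p+\sum_{y\in(P\cup P')\setminus\{p\}}h_y .$$
The non-zero terms all have the same sign, and $t<1$. Hence $v=0$, a contradiction. ∎

## B Proof of Theorem 3.3

We may assume that the $y_i$ are not all equal. After centering and scaling, their Gram matrix $X_0$ belongs to the compact convex set
$$\mathcal X=\{X\succeq0:\ X\mathbf 1=0,\ \operatorname{Tr}X=1\}.$$
A configuration with Gram matrix $X\in\mathcal X$ has spread $n$ and energy $\langle L_A,X\rangle$.

Let $A_1,\dots,A_N$ be the circular R-matrices of bandwidth at most $w$ with entries in $\{0,1\}$. Every circular R-matrix of bandwidth at most $w$ is a non-negative combination of them, by its level sets. Conversely, such combinations are circular R-matrices, because their rows decrease away from the diagonal on each side of the band.

Let $C$ be the adjacency matrix of the cycle. For $\beta>0$, let $X_\beta$ minimize over $\mathcal X$ the differentiable function
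$$\Phi_\beta(X)=\langle L_C,X\rangle+\beta\sum_{l=1}^N\big(\langle L_{A_l},X-X_0\rangle_+\big)^2,$$
where the subscript $+$ denotes the positive part. Its gradient at $X_\beta$ is the Laplacian $L$ of the narrow matrix
$$C+2\beta\sum_l\langle L_{A_l},X_\beta-X_0\rangle_+\,A_l .$$
By first-order optimality, $X_\beta$ minimizes $\langle L,\cdot\rangle$ over $\mathcal X$. Its range thus lies in the Fiedler eigenspace of $L$, and Theorem 3.2 gives $\operatorname{rank}X_\beta\le2$.

We have $\Phi_\beta(X_\beta)\le\langle L_C,X_0\rangle$, so the sum in $\Phi_\beta(X_\beta)$ tends to zero as $\beta\to\infty$. Any limit point $X$ has rank at most two and satisfies $\langle L_{A_l},X\rangle\le\langle L_{A_l},X_0\rangle$ for all $l$. Take for $z$ a planar configuration with Gram matrix $X$. ∎

## C Proof of Theorem 4.1

For $t\in[0,1]$, let $A_t=(1-t)A+tC$, with $C$ as above. These matrices are narrow and invariant under the shift by $m$.

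### C.1 The lowest eigenspace

Let $W=\{z\in\mathbb C^n:z_{j+m}=e^{2\pi\mathrm i/k}z_j\}$, and let $W_{\mathbb R}$ consist of the real parts of its elements. Both spaces are invariant under $L_{A_t}$. Since $k\ge3$, the spaces $W$ and $\overline W$ are orthogonal. So multiplicities on $W_{\mathbb R}$ are twice those on $W$.

Let $\alpha(t)$ be the least eigenvalue of $L_{A_t}$ on $W_{\mathbb R}$, and let $\beta(t)$ be the least on $(W_{\mathbb R}\oplus\mathbb R\mathbf 1)^\perp$. For the cycle, $\alpha(1)<\beta(1)$. An equality $\alpha(t)=\beta(t)$ would make the Fiedler value at least triple. By Theorem 3.2 and continuity, $\alpha(t)<\beta(t)$ for all $t$.

The Fiedler eigenspace thus lies in $W_{\mathbb R}$. Its dimension is even and at most two, so $\alpha(t)$ is simple on $W$. Let $z(t)\in W$ be an eigenvector of norm $\sqrt2$. It depends continuously on $t$, up to a phase. Since $z(t)\perp\overline{z(t)}$, its real and imaginary parts form an orthonormal basis of the Fiedler eigenspace. This proves (a).

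### C.2 Monotonicity of the angles

Call $t$ *ordered* if $z_j(t)=\rho_je^{\mathrm i\theta_j}$ for $j\in\mathbb Z$, with $\rho_j\ge0$, $\theta$ non-decreasing and $\theta_{j+m}=\theta_j+2\pi/k$. The set of ordered values contains $1$, and it is closed by compactness.

Fix an ordered $t$. Write $\tilde A_{jl}=(A_t)_{jl}$ for $0<|l-j|\le w$, and $\tilde A_{jl}=0$ otherwise. Since $w\le m\lfloor k/4\rfloor$, we have $|\theta_l-\theta_j|\le\pi/2$ whenever $|l-j|\le w$. Multiplying the eigenvector equation at $j$ by $e^{-\mathrm i\theta_j}$ gives
$$\sum_l\tilde A_{jl}\rho_l\cos(\theta_l-\theta_j)=\Big(\sum_l\tilde A_{jl}-\alpha(t)\Big)\rho_j,\tag{7}$$
$$\sum_l\tilde A_{jl}\rho_l\sin(\theta_l-\theta_j)=0.\tag{8}$$

*All $\rho_j$ are positive.* Otherwise, choose $j$ with $\rho_j=0<\rho_{j+1}$. The terms on the left of (7) are non-negative, so they all vanish, and $\theta_{j+1}-\theta_j=\pi/2$. The hypotheses of (b) imply $k\ge4$, so this forces $k=4$. By periodicity, $\theta$ is then constant on $\{j-m+1,\dots,j\}$.

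As $w<n/4=m$, the terms of (8) with $l<j$ vanish. The other terms are non-negative, and the term $l=j+1$ is positive. This contradicts (8).

*If $\tilde A_{j,j+2}<\tilde A_{j+1,j+2}$ for all $j$, then $\theta$ is strictly increasing.* Otherwise, choose $j$ with $\theta_j=\theta_{j+1}<\theta_{j+2}$. Subtracting (8) at $j$ from (8) at $j+1$ gives
$$\sum_{l\ne j,\,j+1}(\tilde A_{j+1,l}-\tilde A_{jl})\,\rho_l\sin(\theta_l-\theta_j)=0 .$$
By (N1) every term is non-negative, and the term $l=j+2$ is positive. This is again a contradiction.

The strictness condition holds for every $t>0$. So each ordered $t>0$ has positive radii and strictly increasing angles, and all nearby values are ordered too. The ordered values thus form a non-empty open and closed subset of $(0,1]$. Hence every $t\in(0,1]$ is ordered, and by closedness so is $t=0$. Applying the two claims at $t=0$ proves (b). ∎
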